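# Byzantine-Robust Federated Learning from Secure Sums Is Equivalent to Robust Statistical Query Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Secure aggregation shows a federated server only the sum of its clients' messages, whereas defenses against Byzantine clients usually inspect the messages one by one. We determine which statistical tasks can be solved under both requirements, when computation is unrestricted. Protocols may use any finite abelian group, any validation rule for individual messages, and many rounds on the same data. We first show that a protocol with $n$ clients and $B$-bit sums that tolerates a fraction $\varepsilon$ of attackers can be simulated by polynomially many statistical queries (SQs), unless $B$ is large compared with $n$. The simulation tolerates contamination at almost the same rate. We then prove the converse: every SQ algorithm that tolerates $\varepsilon$-contamination yields a protocol that tolerates a fraction $\varepsilon$ of attackers, even if they answer inconsistently across rounds. Its communication per client grows only logarithmically in $n$. For attackers that may move between rounds, the equivalence ends at $B\approx\varepsilon^2n$, up to a factor $O(\log(1/\varepsilon))$. Above this threshold, the server can reconstruct most of the data.

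## I. Introduction

Secure aggregation lets a server compute the sum of many clients' messages without seeing any of them [1]. Modern systems also validate inputs, so that each client proves its hidden message to lie in an admissible set [2], [3]. Validation limits what a Byzantine client can send. It does not let the server compare clients or discard outliers.

How far secure aggregation is compatible with robustness is one of the open problems listed by Kairouz et al. [4]. Pillutla et al. [5] argue that existing techniques cannot provide privacy, robustness and low communication together. Their compromise computes a geometric median from repeated sums, and excludes attackers who change their inputs between those sums. Other works reveal sums over small groups of clients [6], [7], or compute a nonlinear rule with additional cryptography [8]. These works analyze particular defenses, and leave open what sums can achieve in principle.

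Several other restrictions on data access are understood through Kearns's statistical query (SQ) model [9]. Local differential privacy is equivalent to it [10]. Extracting $B$ bits per record can be simulated in it at a cost exponential in $B$ [11], which says nothing once a message can hold a record. Cheu and Ullman [12] prove SQ-type lower bounds for one-round shuffle protocols that are differentially private. Abbe et al. [13] reduce large-batch gradient descent to SQs when each coordinate of a real-valued average suffers adversarial rounding. A secure sum, however, is exact, need not be differentially private, and can use modular arithmetic to encode individual records.

In the opposite direction, SQ algorithms that tolerate a contaminated distribution also tolerate a sample that is adaptively corrupted once [14]. Byzantine clients can choose a new corruption after seeing each query.

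We know of no earlier characterization of robust learning from secure sums. This paper gives one through three results.

- **An attack on every protocol.** A small share of the attackers can force every sum to a value that is computable from statistical queries. Robust protocols are therefore no stronger than robust SQ algorithms (Theorem 1).
- **A defense for every robust SQ algorithm.** Any such algorithm can be converted into a secure-sum protocol with the same accuracy and the same corruption rate (Theorem 2).
- **The boundary of the equivalence.** Sums slightly longer than Theorem 1 permits reveal almost the whole dataset, despite the attackers (Theorem 3).

The proofs use several known ideas. The attack combines the standard pigeonhole argument for sumset growth, a hybrid argument like that of [12], and poisoning by concentration of measure [15]. The defense builds on Feldman's minimax treatment of SQ algorithms [16] and on information bounds for adaptive data reuse [17]. The reconstruction follows Dinur and Nissim [18] and uses CountSketch [19].

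Section II defines the models, and Section III states the results. Section IV applies them to parities, and Section V concludes. The three theorems are proved in the appendices.

## II. System Model

### A. Learning Model

Records lie in $\mathcal X=\{0,1\}^d$. A *task* consists of a family $\mathcal D$ of distributions on $\mathcal X$, a finite output set $\mathcal O$, and a set $\mathrm{Sol}(D)\subseteq\mathcal O$ of acceptable outputs for each $D\in\mathcal D$. The family may be infinite, so this covers distribution-free PAC learning, estimation, testing and stochastic optimization. The required accuracy is part of $\mathrm{Sol}$.

We write $Pg=\mathbb E_{x\sim P}\,g(x)$, and we identify a list of records with its empirical distribution when convenient. Total variation distance is denoted by $\mathrm{TV}$. The letters $C$ and $c$ denote sufficiently large and sufficiently small absolute constants.

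### B. Secure Aggregation Model

There are $n$ clients. Client $i$ holds a record $x_i\sim D$ and private coins $\omega_i$. These are all independent, and are kept for all $T$ rounds.

In each round, the server uses its coins and the earlier sums to announce:

- a finite abelian group $G$ with $|G|\le2^B$, where $B\ge1$ is an integer;
- an admissible set $V_i\subseteq G$ for each client;
- an encoder $\phi_i$ with values in $V_i$ for each client.

An honest client submits $\phi_i(x_i,\omega_i)$, while an attacker may submit any element of $V_i$. The server learns only the sum of the $n$ submissions. After the last round it chooses an output. We consider two kinds of attackers.

*1) Mobile attackers:* In each round, the adversary sees the honest messages and replaces up to $f$ of them. The affected clients may change between rounds, as in [20]. Encoders may differ between clients, so client sampling and grouping are allowed. The associated contamination neighborhood is
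$$\mathcal N_\varepsilon(D)=\{P:\mathrm{TV}(P,D)\le\varepsilon\}.$$

*2) Static attackers:* A fixed set of $f$ clients is Byzantine, and the other $n-f$ are honest throughout. Here the protocol must be *anonymous*: all clients have the same encoder, admissible set and coin distribution. Without this condition, the server could bypass aggregation by reading randomly chosen clients in the clear. The associated neighborhood is Huber's,
$$\mathcal N_\varepsilon(D)=\{(1-\varepsilon)D+\varepsilon R:\ R\text{ a distribution on }\mathcal X\}.$$

A protocol solves the task against $f$ attackers with failure $\beta$ if, for every $D\in\mathcal D$ and every attack, its output lies in $\mathrm{Sol}(D)$ with probability at least $1-\beta$.

### C. Statistical Query Model

An oracle for $P$ with tolerance $\tau\in(0,1]$ answers a query $g:\mathcal X\to[0,1]$ with any number within $\tau$ of $Pg$. Its choice may depend on all queries so far. A $(q,\tau)$-algorithm is a randomized algorithm that makes at most $q$ such queries.

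The algorithm solves the task under $\varepsilon$-contamination with failure $\beta$ if its output lies in $\mathrm{Sol}(D)$ with probability at least $1-\beta$, for every $D\in\mathcal D$, every $P\in\mathcal N_\varepsilon(D)$ and every oracle for $P$.

A real-valued query can be replaced by its first $\lceil\log_2(2/\tau)\rceil$ binary digits, each asked with tolerance $\tau/2$. Restricting to Boolean queries therefore costs only a logarithmic factor.

## III. The Equivalence Analysis

Theorems 1 and 2 hold for both kinds of attackers, each with its own neighborhood $\mathcal N_\varepsilon$.

### A. Assumptions

**Assumption 1:** The adversary knows the protocol, $D$, the clients' records and coins, and everything announced so far.

**Assumption 2:** Computation is unrestricted for all parties. We count clients, rounds, queries and bits per sum. We do not count the cost of describing encoders or proving admissibility.

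### B. From Secure Sums to Statistical Queries

The attack has two stages. At most $2B$ attackers add a random mask, after which the *distribution* of the sum can be learned by statistical queries. Further attackers then force the sum to equal an independent draw from the learned distribution. The second stage prevents information about the records from accumulating over rounds.

**Theorem 1.** *Suppose a protocol with parameters $(n,B,T)$ solves a task against $f=\varepsilon n$ attackers with failure $\beta$. Let $0<\gamma\le\varepsilon$, $\delta\in(0,1)$ and $b=B+\ln(5T/\delta)$. Assume*
$$n\ge Cb/\gamma^2\quad\text{(mobile)},\qquad n\ge CB^2b/\gamma^2\quad\text{(static)}.\tag{1}$$
*Then a $(q,\tau)$-algorithm solves the task under $(\varepsilon-\gamma)$-contamination with failure $\beta+\delta$, where*
$$q=O(Bn^3T^3/\delta^2),\qquad \tau=\delta/(15nT).$$
*Its queries are asked in $T$ batches, with no adaptivity within a batch.*

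*Proof.* See Appendix A. ∎

*Remark 1.* The theorem turns SQ lower bounds, including those for limited adaptivity, into unconditional lower bounds for robust secure aggregation. Its proof does not use the finiteness of $\mathcal X$ or $\mathcal O$, so it also applies to the Gaussian problems of [21].

### C. From Statistical Queries to Secure Sums

Answering each query by a separate sum gives accuracy only about $\varepsilon$. This is not enough for algorithms such as filtering [22], which need much more accurate answers about a *single* contaminated distribution.

Our protocol asks many Boolean queries $\Phi=(g_1,\dots,g_m)$ at once, and admits only the messages in $\Phi(\mathcal X)$. Within a round, each attacker must therefore behave like some record. Nothing is enforced across rounds. We show that, until the task is solved, some choice of $\Phi$ makes every possible response informative.

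**Theorem 2.** *Suppose a $(q,\tau)$-algorithm with Boolean queries solves a task under $\varepsilon$-contamination with failure $\beta$. Let $\delta\in(0,1)$ and $\kappa=\delta\tau/q$. Assume $f\le\varepsilon n$ and*
$$n-f\ge Cd^2\delta^{-4}\kappa^{-10}\log(n+1).\tag{2}$$
*Then an anonymous protocol solves the task against $f$ attackers with failure $\beta+2\delta$, using*
$$B=O\big(d\kappa^{-2}\log(n+1)\big),\qquad T=O\big(d\delta^{-2}\kappa^{-4}\big).$$

*Proof.* See Appendix B. ∎

*Remark 2.* The accuracy and the corruption rate are preserved exactly. The bounds do not depend on the size of $\mathcal D$ or $\mathcal O$.

Now consider a sequence of tasks indexed by $d$.

- It is *SQ-feasible at rate $\varepsilon$* if, for every constant $\beta>0$, it can be solved under $\varepsilon$-contamination with failure $\beta$ and $q,1/\tau\le\mathrm{poly}(d)$.
- It is *sum-feasible at rate $\varepsilon$* if, for every constant $\beta>0$, there is a polynomial $p$ with the following property. For all $n\ge p(d)$, some protocol with $T\le p(d)$ and $B\le p(d)\log n$ solves it against $\lfloor\varepsilon n\rfloor$ attackers with failure $\beta$.

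**Corollary 1.** *For either kind of attacker and all constants $0\le\varepsilon'<\varepsilon<1$,*
$$\text{SQ-feasible at }\varepsilon\ \Longrightarrow\ \text{sum-feasible at }\varepsilon\ \Longrightarrow\ \text{SQ-feasible at }\varepsilon'.$$
*In particular, the supremum of the feasible rates is the same in the two models.*

*Proof.* The first implication is Theorem 2. For the second, apply Theorem 1 with $\gamma=f/n-\varepsilon'$. If $n$ is a sufficiently large polynomial in $d$, then $\gamma\ge(\varepsilon-\varepsilon')/2$ and (1) holds. ∎

### D. Reconstruction from Long Sums

For mobile attackers, Theorem 1 gives an SQ simulation for $B$ up to order $\varepsilon^2n$. The next result shows what happens beyond that point.

**Theorem 3.** *Let $n\ge2$, and let $k\le n$ be a power of two. There is a deterministic protocol with $B=O(k\log(2n/k))$ and $T=d\cdot\mathrm{poly}(n)$ that, on every dataset and against $f$ mobile attackers, recovers all but at most $14f+192f^2/k$ records.*

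*Proof.* See Appendix C. ∎

*Remark 3.* Let $\varepsilon$ be small, and take $k$ to be a large constant multiple of $\varepsilon^2n\ge1$. Then sums of $O(\varepsilon^2n\log(1/\varepsilon))$ bits reveal 99% of the records. The server can run any centralized learner that tolerates the remaining errors.

## IV. An Example: Learning Parities

Let a record be $(z,\langle\theta,z\rangle)$, with $z$ uniform in $\mathbb F_2^{d-1}$. The task is to find $\theta$. Throughout this section there are $f=\varepsilon n$ mobile attackers, with $\varepsilon\le1/300$ and $n\ge Cd/\varepsilon^2$, unless stated otherwise.

### A. Learning under One Requirement

Without attackers, the server can read one record per sum. Thus $B=d$ and $T=O(d)$ suffice, however large $n$ is.

Without secure aggregation, each client sends its $d$-bit record. By Hoeffding's inequality and a union bound, with probability at least $2/3$ every wrong parity contradicts at least $0.4n$ of the original records. Empirical risk minimization then finds $\theta$, even after $n/10$ records are replaced.

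### B. Learning under Both Requirements

**Corollary 2.** *Parities can be learned with failure $1/3$ using $B=O(\varepsilon^2n\log(1/\varepsilon))$ and $T=\mathrm{poly}(n)$. Every protocol with failure $1/3$ and $B\le c\varepsilon^2n$ has $nT\ge2^{\Omega(d)}$.*

*Proof.* For the upper bound, apply Theorem 3 with $4000\varepsilon^2n\le k\le8000\varepsilon^2n$. At most $n/10$ recovered records are wrong, so empirical risk minimization succeeds.

For the lower bound, we may assume $\ln(30T)\le c\varepsilon^2n$, since otherwise $T\ge2^{\Omega(d)}$. Theorem 1 with $\gamma=\varepsilon$ and $\delta=1/6$ then gives an SQ algorithm with success probability at least $1/2$ and $q/\tau^2=O((nT)^6)$.

We finish with the classical argument for parities [9]. By Parseval's identity, each query's mean differs by more than $\tau$ from its mean under uniform records for at most $\tau^{-2}$ values of $\theta$. Let the oracle return the uniform mean whenever it may. For uniform $\theta$, the success probability is then at most $(q\tau^{-2}+1)/2^{d-1}$. ∎

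So for fixed $\varepsilon$ and polynomial $n$ and $T$, the necessary and sufficient length of a sum is $\Theta(n)$ bits.

## V. Conclusion

With communication logarithmic in the number of clients, Byzantine-robust learning from secure sums has the same power as robust SQ learning, up to polynomial factors. The critical corruption rates also agree. Mobile attackers correspond to total variation contamination, and static attackers on anonymous protocols correspond to Huber contamination.

The equivalence is information-theoretic. Neither the attack nor the general defense is claimed to run in polynomial time, and computationally bounded attackers are not covered by the lower bound. We have not optimized the polynomial overheads or shown that the static condition in (1) is tight.

## Appendix A: Proof of Theorem 1

We use the inequalities of Hoeffding, McDiarmid and Pinsker, and the symmetrization and contraction principles, in their standard forms [23]. The first lemma is also used in Appendix B.

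**Lemma 1.** *Let $U$ be finite, let $\nu$ be a distribution on functions $g:U\to\{0,1\}$, and let $m\ge128\alpha^{-2}\ln(2|U|)$. There are $g_1,\dots,g_m$ in the support of $\nu$ such that, for all distributions $Q,Q'$ on $U$,*
$$\Big|\frac1m\sum_j|Qg_j-Q'g_j|-\mathbb E_{g\sim\nu}|Qg-Q'g|\Big|\le\alpha.$$

*Proof.* Draw the $g_j$ independently from $\nu$, and let $\sigma_j$ be independent uniform signs. By symmetrization and contraction, the expected supremum of the left side is at most
$$4\,\mathbb E\sup_{Q,Q'}\Big|\frac1m\sum_j\sigma_j(Q-Q')g_j\Big|\le8\,\mathbb E\max_{u\in U}\Big|\frac1m\sum_j\sigma_jg_j(u)\Big|\le8\sqrt{\frac{2\ln(2|U|)}m}\le\alpha.$$
Some outcome attains this bound. ∎

Fix one round. Translating $V_i$ and $\phi_i$ changes the sum by a known constant, so we may assume $0\in V_i$. For an anonymous protocol, we use the same translation for all clients.

**Lemma 2.** *There is a set $M$ of at most $2B$ clients such that the sumset $A=\sum_{i\in M}V_i$ satisfies*
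$$|A+V_i|\le\tfrac32|A|\qquad\text{for all }i\notin M.\tag{3}$$

*Proof.* Start with $M=\emptyset$ and $A=\{0\}$. While some client violates (3), add it to $M$. Throughout, $(3/2)^{|M|}\le|A|\le2^B$, so $|M|\le2B$. ∎

Put $\lambda=\delta/(5T)$, so that $b=B+\ln(1/\lambda)$, and put $L=\lceil\sqrt{2nb}\rceil$.

**Lemma 3.** *Let $I$ be a set of at most $n$ clients that satisfy the inequality in (3). There is a procedure that makes $O(Bn^3/\lambda^2)$ non-adaptive queries of tolerance $\lambda/(3n)$ to an oracle for $P$, and then draws $s\in G$, with the following property.*

*For $i\in I$, let $v_i=\phi_i(x_i',\omega_i)$, where the records $x_i'\sim P$ and the coins are independent of each other, of the procedure and of the oracle. With probability at least $1-3\lambda$, some $u\in\prod_{i\in I}V_i$ differs from $v$ in at most $L$ positions and satisfies $s-\sum_iu_i\in A$.*

*Proof.* Let $Z$ be uniform on $A$, let $Q_i$ be the law of $v_i$, and put $\alpha=\lambda/(3n)$. We write $Z+Q$ for the law of $Z$ plus an independent draw from $Q$.

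*Step 1: learning the masked sum.* For $a\in A+V_i$, define $g_a(v)=\mathbf 1[a-v\in A]$ on $V_i$. For a distribution $Q$ on $V_i$, the law $Z+Q$ gives $a$ the mass $Qg_a/|A|$. By (3),
$$\mathrm{TV}(Z+Q,Z+Q')\le\tfrac34\,\mathbb E_a|Qg_a-Q'g_a|,\tag{4}$$
where $a$ is uniform on $A+V_i$.

Lemma 1 with $U=V_i$ selects $O(B/\alpha^2)$ of these functions, without reference to $P$. For each selected $g_a$, ask the query $x\mapsto\mathbb E_{\omega_i}g_a(\phi_i(x,\omega_i))$, whose mean is $Q_ig_a$. Choose a distribution $\hat Q_i$ on $V_i$ that matches all the answers within $\alpha$. One exists, because $Q_i$ qualifies.

The distributions $Q_i$ and $\hat Q_i$ differ by at most $2\alpha$ on each selected function. Lemma 1 and (4) give $\mathrm{TV}(Z+Q_i,Z+\hat Q_i)\le3\alpha$.

Let $\mu$ be the law of $Z+\sum_iv_i$, and let $\hat\mu$ be the same law with each $Q_i$ replaced by $\hat Q_i$. Make these replacements one at a time. Adding the other independent summands cannot increase total variation, so
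$$\mathrm{TV}(\mu,\hat\mu)\le3n\alpha=\lambda.$$
The procedure draws $s\sim\hat\mu$.

*Step 2: reaching the target.* The elements with $\mu(s)<\lambda2^{-B}$ have total $\mu$-mass at most $\lambda$. Hence $\mu(s)\ge\lambda2^{-B}\ge e^{-b}$ with probability at least $1-2\lambda$. Fix such an $s$, and let
$$E=\Big\{u\in\prod_{i\in I}V_i:\ s-\sum_iu_i\in A\Big\}.$$
Since $Z$ always lies in $A$, we have $\Pr(v\in E)\ge\mu(s)\ge e^{-b}$.

Let $H$ be the Hamming distance from $v$ to $E$. Changing one coordinate of $v$ changes $H$ by at most one, so McDiarmid's inequality gives
$$e^{-b}\le\Pr(H=0)\le\exp\big(-2(\mathbb EH)^2/n\big).$$
Thus $\mathbb EH\le\sqrt{nb/2}$. A second application gives $\Pr(H>2\sqrt{nb/2})\le e^{-b}\le\lambda$. ∎

We now prove the theorem. Fix $D\in\mathcal D$, a distribution $P\in\mathcal N_{\varepsilon-\gamma}(D)$ and an oracle for $P$. The SQ algorithm runs the server and feeds it simulated sums, defined below. We call this the *ideal execution*.

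Draw the clients' records and coins independently of the ideal execution. Conditioning on its history then leaves their law unchanged, so Lemma 3 applies in every round. We show that, with probability at least $1-\delta$, the attackers can realize all the simulated sums.

**Mobile attackers.** In each round, the algorithm takes $M$ and $A$ from Lemma 2, applies Lemma 3 with $I=[n]\setminus M$, and feeds $s$ to the server.

Couple each record $x_i\sim D$ with a record $x_i'\sim P$, independently over $i$, so that $\Pr(x_i\ne x_i')\le\varepsilon-\gamma$. Except with probability $e^{-\gamma^2n/2}\le\lambda$, at most $(\varepsilon-\gamma/2)n$ pairs differ.

When the event of Lemma 3 holds, the adversary sets the messages of $I$ to $u$. It then chooses admissible messages for $M$ with sum $s-\sum_iu_i\in A$. The total is $s$. By (1), the number of replaced messages is at most
$$(\varepsilon-\gamma/2)n+L+2B\le\varepsilon n.$$
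The probability that this fails in some round is at most $\lambda+3\lambda T\le\delta$.

**Static attackers.** All admissible sets equal one set $V$. Since $n>2B$, Lemma 2 gives a set $A$ with $|A+V|\le\frac32|A|$, each element of which is a sum of at most $2B$ admissible messages. For $v\in V$, both $A$ and $A+v$ lie in $A+V$. Hence, for $Z$ uniform on $A$,
$$\Pr(Z-v\in A)=\frac{|A\cap(A+v)|}{|A|}\ge\frac12.\tag{5}$$

Reserve $11BL$ attackers. By (1), $11BL\le\gamma n/2$. The algorithm applies Lemma 3 to $n'=n-11BL$ virtual clients, and feeds the server
$$s+Z_1+\dots+Z_{4L},$$
where the $Z_j$ are fresh, independent and uniform on $A$.

Write $P=(1-\varepsilon+\gamma)D+(\varepsilon-\gamma)R$. Label each virtual client independently by $D$ or $R$ with these probabilities. The expected number of $D$ labels is at least $(1-\varepsilon+\gamma/2)n$. So, except with probability $e^{-\gamma^2n/2}\le\lambda$, there are at least $n-f$ of them.

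Assign the honest clients, in order, to the positions labeled $D$. The unreserved attackers play the remaining positions, with fresh coins and fresh records drawn according to their labels. This assignment is made once, and the virtual records are independent draws from $P$.

Suppose the event of Lemma 3 holds, and let $J=\{i:u_i\ne v_i\}$. The reserved attackers must contribute
$$\Big(s-\sum_iu_i\Big)+\sum_{i\in J}u_i+\Big(\sum_{j=1}^{4L}Z_j-\sum_{i\in J}v_i\Big).\tag{6}$$
The first two terms require at most $2B+L$ admissible messages.

For the third term, scan $Z_1,Z_2,\dots$ in order. Subtract the next pending $v_i$ from the current $Z_j$ whenever the difference lies in $A$. By (5), each attempt succeeds with conditional probability at least $1/2$. All $|J|\le L$ subtractions are therefore completed, except with probability $e^{-L/2}\le\lambda$. The third term is then a sum of $4L$ elements of $A$.

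Thus (6) is a sum of at most $2B+L+8BL\le11BL$ admissible messages, and any spare attackers send $0$. The probability that this fails in some round is at most $\lambda+4\lambda T\le\delta$.

**Comparing the executions.** In either model, a real adversary can generate the simulated sums itself, by applying the procedure and the oracle's strategy to the server's announcements. Let it realize these sums for as long as it can. With the same server coins, the real and ideal executions coincide with probability at least $1-\delta$. The real execution fails with probability at most $\beta$, so the SQ algorithm fails with probability at most $\beta+\delta$. Summing the cost of Lemma 3 over $T$ rounds gives $q$ and $\tau$. ∎

## Appendix B: Proof of Theorem 2

The neighborhoods grow with $\varepsilon$, so we may assume $\varepsilon=f/n$. Set
$$m=\lceil512\kappa^{-2}\ln(2|\mathcal X|)\rceil,\qquad N=\lceil16\kappa^{-2}\rceil,\qquad T=\lceil32Nd/(\delta\kappa)^2\rceil.$$

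In every round, the server announces an encoder $\Phi:\mathcal X\to\{0,1\}^m$ with admissible set $\Phi(\mathcal X)\subseteq\mathbb Z_{n+1}^m$. Thus $B=\lceil m\log_2(n+1)\rceil$, and no wraparound occurs. Let $y$ be the sum divided by $n$. Every message encodes some record, so $y=P\Phi$ for some distribution $P$.

Write $\|y\|=\frac1m\sum_j|y_j|$, and define
$$F_\Phi(y,Q)=\min_{P\in\mathcal N_\varepsilon(Q)}\|y-P\Phi\|\in[0,1].$$
This measures how far $y$ is from being a corrupted response for $Q$. In both models the set $\{(Q,P):P\in\mathcal N_\varepsilon(Q)\}$ is convex. Hence $F_\Phi(y,\cdot)$ is convex.

**Lemma 4.** *For every finitely supported prior $\pi$ on $\mathcal D$, at least one of the following holds.*

*(a) Some output $o$ satisfies $\Pr_{D\sim\pi}(o\in\mathrm{Sol}(D))\ge1-\beta-\delta$.*

*(b) Some $\Phi:\mathcal X\to\{0,1\}^m$ satisfies $\mathbb E_{D\sim\pi}F_\Phi(P\Phi,D)\ge\kappa/2$ for every distribution $P$.*

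*Proof.* Assume that (a) fails. Fix any $P$, and any $P_D\in\mathcal N_\varepsilon(D)$ for each $D$ in the support of $\pi$.

Run the SQ algorithm with the exact answers $Pg$, and draw $D\sim\pi$ independently. Call the run *separating* if some query has $|P_Dg-Pg|>\tau$. Consider the oracle for $P_D$ that returns $Pg$ whenever this is a valid answer. The run against that oracle coincides with ours unless ours is separating. Therefore
$$\Pr(\text{output}\in\mathrm{Sol}(D))\ge1-\beta-\Pr(\text{separating}).$$
The output is independent of $D$ and (a) fails, so $\Pr(\text{separating})>\delta$. The at most $q$ queries are also independent of $D$. Hence some fixed Boolean $g$ has $\mathbb E_\pi|P_Dg-Pg|\ge\delta\tau/q=\kappa$.

For a distribution $\nu$ on Boolean queries, consider the payoff
$$\mathbb E_{g\sim\nu}\,\mathbb E_{D\sim\pi}|P_Dg-Pg|.$$
It is linear in $\nu$, and convex and continuous in $(P,(P_D)_D)$. Both domains are compact and convex. By the minimax theorem, a single $\nu$ achieves payoff at least $\kappa$ against all choices of $(P,(P_D)_D)$.

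Lemma 1 with $\alpha=\kappa/2$ now gives $\Phi=(g_1,\dots,g_m)$ with $\mathbb E_\pi\|P_D\Phi-P\Phi\|\ge\kappa/2$ for all such choices. Minimizing over each $P_D$ proves (b). ∎

Let $h$ be the number of genuine records. For mobile attackers these are all $h=n$ original records. For static attackers they are the $h=n-f$ honest ones.

**Lemma 5.** *Fix the records, an encoder $\Phi$, and a response $y$ that the attackers can produce. Let $S$ consist of $N$ genuine records, sampled uniformly without replacement. Then $\mathbb E\,F_\Phi(y,S)\le1/\sqrt N\le\kappa/4$.*

*Proof.* A sample mean of $N$ values in $[0,1]$, drawn without replacement, has standard deviation at most $1/(2\sqrt N)$.

For static attackers, $y=(1-\varepsilon)\hat D\Phi+\varepsilon R\Phi$ for some $R$, where $\hat D$ is the empirical distribution of the genuine records. The distribution $(1-\varepsilon)S+\varepsilon R\in\mathcal N_\varepsilon(S)$ gives the bound.

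For mobile attackers, give each replaced client a record that encodes to its submitted message. Let $\tilde S$ be the sample after these replacements, and let $\hat\varepsilon$ be the fraction of sampled clients that were replaced. Then
$$\mathbb E\|y-\tilde S\Phi\|\le\frac1{2\sqrt N},\qquad\mathbb E(\hat\varepsilon-\varepsilon)_+\le\frac1{2\sqrt N}.$$
Since $\mathrm{TV}(S,\tilde S)\le\hat\varepsilon$, some mixture of $S$ and $\tilde S$ lies in $\mathcal N_\varepsilon(S)$ and is within total variation $(\hat\varepsilon-\varepsilon)_+$ of $\tilde S$. Using this mixture in the definition of $F_\Phi$ proves the claim. ∎

**A server for a known opponent.** First fix a finitely supported distribution on pairs consisting of a $D\in\mathcal D$ and an attack strategy. We construct a deterministic server for this distribution.

Before round $t$, the server computes the posterior $\pi_t$ of $D$ given the earlier responses $\Pi_{t-1}=(y_1,\dots,y_{t-1})$. If Lemma 4(a) holds for $\pi_t$, it stops and gives the corresponding output. Otherwise it announces an encoder $\Phi_t$ from Lemma 4(b). Responses after stopping are defined to be zero.

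Given that the server stops, it errs with probability at most $\beta+\delta$. It remains to show that it stays active for all $T$ rounds with probability at most $\delta$.

Suppose not. Let $a_t$ indicate that it is active in round $t$. Then $a_t$ is a function of $\Pi_{t-1}$, and $\mathbb Ea_t>\delta$ for all $t\le T$. Write $F_t=F_{\Phi_t}$, and let $\mathrm I$ denote mutual information in nats.

*Step 1: a small subsample is nearly fresh.* For the analysis only, permute the genuine records uniformly at random. Cut out $K=\lfloor h/N\rfloor$ disjoint blocks of length $N$, and let $S$ be the first block. Given $D$, the blocks are independent with law $D^N$. Each has the same joint law with $(D,\Pi_{t-1})$. The transcript has entropy at most $BT$, so
$$K\cdot\mathrm I(S;\Pi_{t-1}\mid D)\le BT.$$

Let $S^\circ\sim D^N$ be independent of the execution given $D$. Condition (2) ensures $K\ge32BT/(\delta\kappa)^2$. Pinsker's inequality therefore gives
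$$\mathrm{TV}\big((\Pi_{t-1},S),(\Pi_{t-1},S^\circ)\big)\le\sqrt{BT/(2K)}\le\delta\kappa/8.\tag{7}$$

*Step 2: each response is informative about the subsample.* Conditioning on the execution and applying Lemma 5 gives
$$\mathbb E[a_tF_t(y_t,S)]\le\tfrac\kappa4\,\mathbb Ea_t.\tag{8}$$

For a fixed list $\mathbf x\in\mathcal X^N$, define
$$W(\Pi_{t-1},\mathbf x)=a_t\,\mathbb E[F_t(y_t,\mathbf x)\mid\Pi_{t-1}]\in[0,1].$$
Given $\Pi_{t-1}$, the list $S^\circ$ is generated by drawing $D\sim\pi_t$ and then $N$ records from $D$. If the server is active, convexity and Lemma 4(b) give, for every possible response $y$,
$$\mathbb E_{D\sim\pi_t}\mathbb E_{S^\circ\sim D^N}F_t(y,S^\circ)\ge\mathbb E_{D\sim\pi_t}F_t(y,D)\ge\kappa/2.$$
Hence $\mathbb EW(\Pi_{t-1},S^\circ)\ge\frac\kappa2\mathbb Ea_t$.

Let $S'$ have the conditional law of $S$ given $\Pi_{t-1}$, and be conditionally independent of $y_t$. By (7),
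$$\mathbb E[a_tF_t(y_t,S')]=\mathbb EW(\Pi_{t-1},S)\ge\tfrac\kappa2\,\mathbb Ea_t-\tfrac{\delta\kappa}8.\tag{9}$$

The left sides of (8) and (9) differ by at least $\delta\kappa/8$. So the laws of $(\Pi_{t-1},y_t,S)$ and $(\Pi_{t-1},y_t,S')$ are at least that far apart in total variation. Their Kullback–Leibler divergence is $\mathrm I(S;y_t\mid\Pi_{t-1})$, and Pinsker's inequality gives
$$\mathrm I(S;y_t\mid\Pi_{t-1})\ge(\delta\kappa)^2/32.$$

*Step 3: the subsample has limited entropy.* By the chain rule,
$$Nd\le T(\delta\kappa)^2/32\le\mathrm I(S;\Pi_T)\le Nd\ln2,$$
which is a contradiction. This server therefore fails with probability at most $\beta+2\delta$.

**One server for all opponents.** There are finitely many deterministic $T$-round servers of the above form, because the encoders, responses and outputs range over finite sets. We have shown that, against each finite mixture of pairs $(D,\text{attack})$, one of them fails with probability at most $\beta+2\delta$.

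By von Neumann's minimax theorem, for every finite collection of pairs, some mixture of servers meets this bound against each pair in the collection. Each pair imposes a closed constraint on the compact simplex of server mixtures. By the finite intersection property, one mixture meets the bound against all pairs. This mixture is the required protocol. ∎

## Appendix C: Proof of Theorem 3

Let $n^*\in[n,2n)$ be a power of two, and identify the clients with distinct elements of $\mathbb F_{n^*}$. Fix an $\mathbb F_2$-linear surjection $\rho$ from this field onto a space of size $k$. For $a\ne0$, put client $i$ in bucket $\rho(ai)$. Each bucket holds at most $n^*/k$ clients. For uniform nonzero $a$, two given clients share a bucket with probability $(n^*/k-1)/(n^*-1)\le1/k$.

Take a four-wise independent family of sign vectors $\sigma\in\{\pm1\}^n$ of size $\mathrm{poly}(n)$. Take also a code $\psi:\mathcal X\to\{\pm1\}^\ell$ with $\ell=O(d)$ and minimum distance at least $\ell/4$. Such a code exists by the Gilbert–Varshamov bound.

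The protocol has one round for each triple $(a,\sigma,j)$ with $j\le\ell$. In that round, client $i$ submits
$$\sigma_i\,\psi_j(x_i)\,e_{\rho(ai)},\qquad V_i=\{\pm e_{\rho(ai)}\}\subseteq\mathbb Z_{2n^*/k+1}^k,$$
where $e_r$ denotes a standard basis vector. No wraparound occurs, and $B=O(k\log(2n/k))$.

Each observed sum is within $\ell_1$ distance $2f$ of the unattacked sum. The server outputs any dataset $\hat x$ whose unattacked sums are within $2f$ of the observed ones in all rounds. The true dataset qualifies. The unattacked sums of $x$ and $\hat x$ are then within $4f$ of each other in every round.

Let $w$ be the number of clients with $\hat x_i\ne x_i$, and let $w_j$ be the number with $\psi_j(\hat x_i)\ne\psi_j(x_i)$. Then $w_j\le w$, and the average of $w_j$ over $j$ is at least $w/4$.

Fix $a$ and $j$. In a bucket containing $r\ge1$ of these $w_j$ clients, the two sums differ by $2Y$, where $Y$ is a sum of $r$ four-wise independent signs. By Hölder's inequality,
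$$\mathbb E|Y|\ge(\mathbb EY^2)^{3/2}(\mathbb EY^4)^{-1/2}\ge\sqrt{r/3}.$$

Let $r(i)$ be the value of $r$ in client $i$'s bucket. The sum of $\sqrt r$ over buckets equals the sum of $r(i)^{-1/2}$ over the $w_j$ clients. Since $\mathbb E_a\,r(i)\le1+w/k$, Jensen's inequality bounds its expectation below by $w_j/\sqrt{1+w/k}$. Averaging over all rounds gives
$$4f\ge\frac2{\sqrt3}\cdot\frac{w/4}{\sqrt{1+w/k}}.$$
Thus $w^2\le192f^2(1+w/k)$, which implies $w\le14f+192f^2/k$. ∎

## References

[1] K. Bonawitz et al., "Practical secure aggregation for privacy-preserving machine learning," *ACM CCS*, 2017.

[2] H. Corrigan-Gibbs and D. Boneh, "Prio: Private, robust, and scalable computation of aggregate statistics," *NSDI*, 2017.

[3] Y. Ma et al., "Armadillo: Robust single-server secure aggregation for federated learning with input validation," arXiv:2511.10863, 2025.

[4] P. Kairouz et al., "Advances and open problems in federated learning," *Found. Trends Mach. Learn.*, 2021.

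[5] K. Pillutla, S. M. Kakade, and Z. Harchaoui, "Robust aggregation for federated learning," *IEEE Trans. Signal Process.*, 2022.

[6] B. Zhu et al., "Byzantine-robust federated learning with optimal statistical rates," *AISTATS*, 2023.

[7] R. K. Velicheti, D. Xia, and O. Koyejo, "Secure Byzantine-robust distributed learning via clustering," arXiv:2110.02940, 2021.

[8] L. He, S. P. Karimireddy, and M. Jaggi, "Secure Byzantine-robust machine learning," arXiv:2006.04747, 2020.

[9] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, 1998.

[10] S. P. Kasiviswanathan, H. K. Lee, K. Nissim, S. Raskhodnikova, and A. Smith, "What can we learn privately?" *SIAM J. Comput.*, 2011.

[11] J. Steinhardt, G. Valiant, and S. Wager, "Memory, communication, and statistical queries," *COLT*, 2016.

[12] A. Cheu and J. Ullman, "The limits of pan privacy and shuffle privacy for learning and estimation," *STOC*, 2021.

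[13] E. Abbe, P. Kamath, E. Malach, C. Sandon, and N. Srebro, "On the power of differentiable learning versus PAC and SQ learning," *NeurIPS*, 2021.

[14] G. Blanc, J. Lange, A. Malik, and L.-Y. Tan, "On the power of adaptivity in statistical adversaries," *COLT*, 2022.

[15] S. Mahloujifar, D. I. Diochnos, and M. Mahmoody, "The curse of concentration in robust learning: Evasion and poisoning attacks from concentration of measure," *AAAI*, 2019.

[16] V. Feldman, "A general characterization of the statistical query complexity," *COLT*, 2017.

[17] D. Russo and J. Zou, "Controlling bias in adaptive data analysis using information theory," *AISTATS*, 2016.

[18] I. Dinur and K. Nissim, "Revealing information while preserving privacy," *PODS*, 2003.

[19] M. Charikar, K. Chen, and M. Farach-Colton, "Finding frequent items in data streams," *ICALP*, 2002.

[20] Y. Chen, L. Su, and J. Xu, "Distributed statistical machine learning in adversarial settings: Byzantine gradient descent," *Proc. ACM Meas. Anal. Comput. Syst.*, 2017.

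[21] I. Diakonikolas, D. M. Kane, and A. Stewart, "Statistical query lower bounds for robust estimation of high-dimensional Gaussians and Gaussian mixtures," *FOCS*, 2017.

[22] I. Diakonikolas, G. Kamath, D. M. Kane, J. Li, A. Moitra, and A. Stewart, "Robust estimators in high dimensions without the computational intractability," *FOCS*, 2016.

[23] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities: A Nonasymptotic Theory of Independence*. Oxford University Press, 2013.
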